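# A Short Proof of the Connection between the Maximum Principle and Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou proved in 1990 that the adjoint function is a supergradient of the value function in the state variable at every point of an optimal trajectory. He also proved that, at almost every time, the Hamiltonian and the adjoint function together form a supergradient in time and state, and that no other subgradient is possible in either case. We give a short proof under his assumptions: a finite-dimensional problem with free endpoint, an arbitrary control set, and continuous data of linear growth that are Lipschitz and continuously differentiable in the state. One integration by parts gives an estimate that is uniform in the initial time, and both statements follow from it. The state equation is never linearized. Neither the maximum principle nor the theory of viscosity solutions is used, and the former is obtained as a consequence.

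**Key Words.** Optimal control, adjoint function, value function, superdifferential, sensitivity relations, increment formula.

## 1. Introduction

Let $\Gamma$ be a nonempty subset of $R^m$. For $(s,y)\in[0,1]\times R^d$, problem $C_{sy}$ is to minimize

$$J(s,y;u)=\int_s^1L(r,x(r),u(r))\,dr+h(x(1)) \tag{1a}$$

over all measurable controls $u:[s,1]\to\Gamma$, where

$$\dot x(r)=f(r,x(r),u(r))\quad\text{a.e.},\qquad x(s)=y. \tag{1b}$$

The infimum is denoted by $V(s,y)$, and a pair $(\hat x,\hat u)$ attaining it is called optimal. The Hamiltonian is

$$H(t,x,u,q)=-(q,f(t,x,u))-L(t,x,u),$$

and the adjoint function of an optimal pair is the solution of the linear problem

$$\dot\psi(r)=H_x(r,\hat x(r),\hat u(r),\psi(r))\quad\text{a.e.},\qquad \psi(1)=h_x(\hat x(1)). \tag{2}$$

We abbreviate $\hat H(r)=H(r,\hat x(r),\hat u(r),\psi(r))$.

The maximum principle (MP, Ref. 1) is a statement about $\psi$, while dynamic programming (DP, Ref. 2) is concerned with $V$. If $V$ is smooth, the two are linked by the fact that $(\hat H(t),\psi(t))$ is the gradient of $V$ at $(t,\hat x(t))$ for a.e. $t$. For nonsmooth $V$, Clarke and Vinter (Ref. 3) obtained a substitute in terms of generalized gradients. Zhou (Ref. 4, Theorems 3.1 and 3.2) used the one-sided differentials of Crandall and Lions (Ref. 5). Under assumptions (A1)–(A3) of Section 2, he proved

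$$D_x^-V(t,\hat x(t))\subset\{\psi(t)\}\subset D_x^+V(t,\hat x(t)),\qquad\text{all }t\in[s,1], \tag{3}$$

$$D_{tx}^-V(t,\hat x(t))\subset\{(\hat H(t),\psi(t))\}\subset D_{tx}^+V(t,\hat x(t)),\qquad\text{a.e. }t\in[s,1]. \tag{4}$$

Related results are due to Barron and Jensen (Ref. 6), Subbotina (Ref. 7), and Cannarsa and Frankowska (Ref. 8). For textbook accounts, see Refs. 9 and 10.

The usual proof keeps the control $\hat u$, perturbs the initial point, and differentiates the trajectory with respect to that point. It needs the variational equation and an estimate of the linearization error, either proved directly or quoted as the theorem on differentiable dependence. In Ref. 4 this is done for (3), and then again, with a moving initial time, for (4).

We show that both linearizations can be omitted. Pairing $\psi$ with the exact difference of two trajectories expresses the error in the cost through Taylor remainders of the scalar functions $H$ and $h$. These remainders are taken along the fixed optimal trajectory, so their smallness does not depend on the initial time. This uniformity gives (4) with no further comparison of trajectories.

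The ingredients have a history. Bounding $V$ above by the cost of $\hat u$ is the idea of Refs. 4 and 6. The pairing is the classical increment formula of Rozonoer (Ref. 11), also familiar from Mangasarian's sufficiency theorem (Ref. 12). The closest earlier argument is that of Cannarsa, Frankowska, and Scarinci (Ref. 13, Theorem 3.1 and Lemma 3.2), who use the same pairing to get a quadratic estimate, uniform in time. They treat autonomous differential inclusions whose maximized Hamiltonian is semiconvex in the state and differentiable at nonzero costates, and (A1)–(A3) do not imply these conditions. Our contribution is a proof along these lines that needs only Zhou's assumptions and reduces (3) and (4) to one inequality.

## 2. Dynamic Programming and the Adjoint Function

The standing assumptions are those of Ref. 4.

**(A1)** The maps $f$ and $L$ are continuous on $[0,1]\times R^d\times\Gamma$, and their continuity in $(t,x)$ is uniform over $u\in\Gamma$.

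**(A2)** The maps $f(t,\cdot,u)$, $L(t,\cdot,u)$, and $h$ are of class $C^1$, for all $(t,u)$.

**(A3)** For some constant $K$ and all $(t,u)$, these three maps are $K$-Lipschitz and bounded in norm by $K(1+|x|)$.

Under these assumptions, (1b) has a unique solution. By Gronwall's inequality, it is bounded independently of $u$, so $V$ is finite. The coefficients of (2) are bounded, and they are measurable as limits of difference quotients. Hence (2) has a unique solution, which is Lipschitz.

From here on, $(\hat x,\hat u)$ is a fixed optimal pair of $C_{sy}$. We write $\hat f(r)$ and $\hat L(r)$ for the values of $f$ and $L$ at $(r,\hat x(r),\hat u(r))$. Both functions are bounded, and $\hat H=-(\psi,\hat f)-\hat L$.

**Definition 2.1.** For a real function $v$ defined near $x\in R^n$, the superdifferential $D^+v(x)$ consists of the vectors $a$ such that

$$v(x+w)\le v(x)+(a,w)+o(|w|),\qquad w\to0.$$

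The subdifferential $D^-v(x)$ is defined by the opposite inequality. Subscripts indicate the variables that are allowed to move.

The first lemma is the elementary part of Bellman's principle.

**Lemma 2.1.** For any control $u$ on $[t,1]$, any corresponding trajectory $x$, and any $\tau\in[t,1]$,

$$V(t,x(t))\le\int_t^\tau L(r,x(r),u(r))\,dr+V(\tau,x(\tau)). \tag{5}$$

Along the optimal pair,

$$V(\tau,\hat x(\tau))=J(\tau,\hat x(\tau);\hat u)=\int_\tau^1\hat L(r)\,dr+h(\hat x(1)),\qquad\tau\in[s,1]. \tag{6}$$

**Proof.** For (5), follow $u$ until time $\tau$ and take the infimum over all continuations. For (6), note that (5) and optimality give

$$V(s,y)\le\int_s^\tau\hat L\,dr+V(\tau,\hat x(\tau))\le\int_s^\tau\hat L\,dr+J(\tau,\hat x(\tau);\hat u)=V(s,y).\qquad\square$$

The second lemma contains the only estimate of perturbed trajectories that we need.

**Lemma 2.2.** As $|z-\hat x(\tau)|\to0$, uniformly in $\tau\in[s,1]$,

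$$V(\tau,z)\le V(\tau,\hat x(\tau))+(\psi(\tau),z-\hat x(\tau))+o(|z-\hat x(\tau)|). \tag{7}$$

**Proof.** Put

$$R(r,w)=H(r,\hat x(r)+w,\hat u(r),\psi(r))-\hat H(r)-(\dot\psi(r),w),$$

$$R_1(w)=h(\hat x(1)+w)-h(\hat x(1))-(\psi(1),w).$$

By (2), these are first-order Taylor remainders. Thus $R_1(w)=o(|w|)$, and $R(r,w)=o(|w|)$ for a.e. $r$. By (A3), $|R(r,w)|\le C|w|$ for a.e. $r$, with a constant $C$.

Let $x$ be the trajectory starting from $(\tau,z)$ with control $\hat u$, and let $\eta=x-\hat x$. Gronwall's inequality gives $|\eta(r)|\le e^K|\eta(\tau)|$ on $[\tau,1]$. By the product rule and the definition of $H$,

$$L(r,x(r),\hat u(r))-\hat L(r)=-\frac{d}{dr}(\psi(r),\eta(r))-R(r,\eta(r))\quad\text{a.e.}$$

Integrating over $[\tau,1]$ and adding $h(x(1))-h(\hat x(1))$, we obtain

$$J(\tau,z;\hat u)-J(\tau,\hat x(\tau);\hat u)=(\psi(\tau),\eta(\tau))+R_1(\eta(1))-\int_\tau^1R(r,\eta(r))\,dr. \tag{8}$$

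By (6), the left side is at least $V(\tau,z)-V(\tau,\hat x(\tau))$. It remains to check that the last two terms are $o(|\eta(\tau)|)$, uniformly in $\tau$.

Take any sequence $(\tau_n,z_n)$ with $0<\delta_n=|z_n-\hat x(\tau_n)|\to0$, and extend the corresponding $\eta_n$ by zero to $[s,\tau_n)$. Since $|\eta_n|\le e^K\delta_n$, we have $R_1(\eta_n(1))/\delta_n\to0$. For the same reason, the functions $R(r,\eta_n(r))/\delta_n$ are bounded by $Ce^K$ and tend to zero a.e. on $[s,1]$. Their integrals tend to zero by dominated convergence. $\square$

## 3. Main Results

**Theorem 3.1** (Zhou). Assume (A1)–(A3). Let $(\hat x,\hat u)$ be optimal for $C_{sy}$, and let $\psi$ solve (2). Then (3) holds for every $t\in[s,1]$, and (4) holds for a.e. $t\in[s,1]$.

**Proof.** Fix $t\in[s,1]$. For $(\tau,z)\in[s,1]\times R^d$, put $\Delta=|\tau-t|+|z-\hat x(t)|$. For either sign of $\tau-t$, (6) and (1b) give

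$$V(\tau,\hat x(\tau))=V(t,\hat x(t))-\int_t^\tau\hat L\,dr,\qquad z-\hat x(\tau)=z-\hat x(t)-\int_t^\tau\hat f\,dr=O(\Delta).$$

Substitute these into (7). Since $\psi$ is continuous and $\hat f$ is bounded,

$$\begin{aligned}V(\tau,z)-V(t,\hat x(t))&\le(\psi(\tau),z-\hat x(t))-\int_t^\tau\big[(\psi(\tau),\hat f(r))+\hat L(r)\big]dr+o(\Delta)\\&=(\psi(t),z-\hat x(t))+\int_t^\tau\hat H(r)\,dr+o(\Delta).\end{aligned} \tag{9}$$

With $\tau=t$, this is the right inclusion in (3). At every Lebesgue point $t\in(s,1)$ of $\hat H$, the last integral equals $(\tau-t)\hat H(t)+o(\Delta)$, which gives the right inclusion in (4).

The left inclusions now follow from the definition. If $a\in D^+v(x)$ and $b\in D^-v(x)$, then $(b-a,w)\le o(|w|)$. Taking $w=\lambda(b-a)$ with $\lambda\downarrow0$ gives $b=a$. $\square$

This completes the proof of the main theorem. We next recover the remaining result of Ref. 4 (Proposition 3.1 there), together with the MP. The argument is Zhou's, except that (5) replaces his appeal to the MP and to the Hamilton–Jacobi–Bellman equation.

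**Proposition 3.1.** Under the hypotheses of Theorem 3.1, for a.e. $t\in(s,1)$, every $(p,q)\in D_{tx}^\pm V(t,\hat x(t))$ satisfies

$$p=H(t,\hat x(t),\hat u(t),q)=\max_{v\in\Gamma}H(t,\hat x(t),v,q).$$

In particular, the MP holds: $\hat H(t)=\max_{v\in\Gamma}H(t,\hat x(t),v,\psi(t))$ for a.e. $t$.

**Proof.** Let $t\in(s,1)$ be a Lebesgue point of $(\hat f,\hat L)$ at which (4) holds. By (4), it suffices to consider $(p,q)\in D_{tx}^+V(t,\hat x(t))$.

Let $(x,u)$ be either the optimal pair or the pair starting from $(t,\hat x(t))$ with a constant control $v\in\Gamma$. In both cases, the integrals of $f$ and $L$ along $(x,u)$ are differentiable at $t$ (from the right, in the second case). Definition 2.1 therefore gives

$$V(\tau,x(\tau))+\int_t^\tau L(r,x(r),u(r))\,dr-V(t,\hat x(t))\le(\tau-t)\big[p-H(t,\hat x(t),u(t),q)\big]+o(|\tau-t|).$$

For the constant control and $\tau\downarrow t$, the left side is nonnegative by (5). Hence $p\ge H(t,\hat x(t),v,q)$ for all $v\in\Gamma$. For the optimal pair and $\tau\uparrow t$, the left side vanishes by (6). Hence $p\le H(t,\hat x(t),\hat u(t),q)$. This proves the first assertion, and the choice $(p,q)=(\hat H(t),\psi(t))$ gives the MP. $\square$

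**Remark 3.1.** Inequality (9) also removes the exceptional times in (4). By (A1) and (A3), the function $M(t)=\sup_{v\in\Gamma}H(t,\hat x(t),v,\psi(t))$ is continuous. It equals $\hat H$ a.e. by the MP, so the last integral in (9) is $(\tau-t)M(t)+o(\Delta)$. Thus (4) holds at every $t\in(s,1)$ once $\hat H(t)$ is replaced by $M(t)$. Ref. 13 has an inclusion of this form for the systems treated there.

**Remark 3.2.** The proof does not need a differentiable flow. Assume only (A1) and (A3). In place of (2), suppose that a Lipschitz function $\psi$ is given with

$$\dot\psi(r)\in D_x^-H(r,\hat x(r),\hat u(r),\psi(r))\quad\text{a.e.},\qquad\psi(1)\in D^+h(\hat x(1)). \tag{10}$$

Similar inclusions, for the maximized Hamiltonian, appear in Ref. 13. Identity (8) is unchanged, and (10) says that the positive parts of $R_1$ and $-R(r,\cdot)$ are $o(|w|)$. Applying the last paragraph of the proof of Lemma 2.2 to these positive parts gives (7). Theorem 3.1 and Proposition 3.1 therefore hold for this $\psi$. We do not assert that (10) always has a solution.

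**Example 3.1.** Let $d=1$, $f=|x|$, $L=0$, $h(x)=-x$, and $y=0$. Then $\hat x\equiv0$, and $\psi\equiv-1$ satisfies (10). The trajectory from $(t,z)$ ends at $\max\{ze^{1-t},ze^{t-1}\}$, which is not differentiable at $z=0$ when $t<1$. The flow thus has no linearization, but Remark 3.2 applies and gives $(0,-1)\in D_{tx}^+V(t,0)$ for a.e. $t$. This agrees with the direct computation

$$V(t,z)=-\max\{ze^{1-t},ze^{t-1}\}\le-z.$$

## 4. Conclusions

Under (A1)–(A3), the inclusions (3) and (4) follow from the principle of optimality, identity (8), and the substitution (9). The analysis consists of Gronwall's inequality, one application of dominated convergence, and the differentiation of an indefinite integral.

The proofs based on linearization construct a derivative of the flow, estimate its error, and then eliminate it by duality with the adjoint equation. Identity (8) replaces these three steps, and Example 3.1 shows that it applies even where that derivative does not exist. Relative to Ref. 4, we also dispense with the second expansion for a moving initial time, the distinction between $\tau>t$ and $\tau<t$, and the auxiliary proposition used for the left inclusion in (4).

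The argument of Ref. 13 also avoids linearization. It starts from a solution of the Hamiltonian inclusion, which already encodes the maximum condition. It then compares trajectories of an auxiliary feedback system, bounds the remainder by semiconvexity, and treats a vanishing adjoint function separately. For problem (1), none of these is needed.

## References

1. PONTRYAGIN, L. S., BOLTYANSKII, V. G., GAMKRELIDZE, R. V., and MISHCHENKO, E. F., *The Mathematical Theory of Optimal Processes*, Interscience, New York, 1962.
2. BELLMAN, R., *Dynamic Programming*, Princeton University Press, Princeton, New Jersey, 1957.
3. CLARKE, F. H., and VINTER, R. B., *The Relationship between the Maximum Principle and Dynamic Programming*, SIAM Journal on Control and Optimization, Vol. 25, pp. 1291–1311, 1987.
4. ZHOU, X. Y., *Maximum Principle, Dynamic Programming, and Their Connection in Deterministic Control*, Journal of Optimization Theory and Applications, Vol. 65, pp. 363–373, 1990.
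5. CRANDALL, M. G., and LIONS, P. L., *Viscosity Solutions of Hamilton–Jacobi Equations*, Transactions of the American Mathematical Society, Vol. 277, pp. 1–42, 1983.
6. BARRON, E. N., and JENSEN, R., *The Pontryagin Maximum Principle from Dynamic Programming and Viscosity Solutions to First-Order Partial Differential Equations*, Transactions of the American Mathematical Society, Vol. 298, pp. 635–641, 1986.
7. SUBBOTINA, N. N., *The Maximum Principle and the Superdifferential of the Value Function*, Problems of Control and Information Theory, Vol. 18, pp. 151–160, 1989.
8. CANNARSA, P., and FRANKOWSKA, H., *Some Characterizations of Optimal Trajectories in Control Theory*, SIAM Journal on Control and Optimization, Vol. 29, pp. 1322–1347, 1991.
9. BARDI, M., and CAPUZZO-DOLCETTA, I., *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*, Birkhäuser, Boston, Massachusetts, 1997.
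10. YONG, J., and ZHOU, X. Y., *Stochastic Controls: Hamiltonian Systems and HJB Equations*, Springer, New York, 1999.
11. ROZONOER, L. I., *L. S. Pontryagin's Maximum Principle in the Theory of Optimum Systems, Parts I–III*, Automation and Remote Control, Vol. 20, 1959.
12. MANGASARIAN, O. L., *Sufficient Conditions for the Optimal Control of Nonlinear Systems*, SIAM Journal on Control, Vol. 4, pp. 139–152, 1966.
13. CANNARSA, P., FRANKOWSKA, H., and SCARINCI, T., *Sensitivity Relations for the Mayer Problem with Differential Inclusions*, arXiv:1402.4248, 2014.
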